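# Multi-Peakedness and Integrality Gaps: Tight Bounds for Large Committees

Claude

*Autonomous unpublished manuscript*

## Abstract

For single-peaked preferences, the natural linear programming relaxation of Proportional Approval Voting (PAV) and of the Chamberlin–Courant rule is exact. We ask how accurate it remains when voters may have $d$ peaks. For both rules and every $d$, we determine the integrality gap in the limit of large committees. For Chamberlin–Courant with a worst-case scoring vector it is $1-(1-1/d)^d$. For PAV it is the expected harmonic number of a $\mathrm{Bin}(d,1/d)$ variable. Two peaks thus give $3/4$ and $7/8$. The same gaps already arise when voters approve only $d$ candidates, so the number of peaks matters but their width does not. For $d\geqslant3$, the result extends to all OWA-based rules with completely monotone weights. Given an axis, our proofs yield randomised polynomial-time algorithms that come within any fixed $\varepsilon$ of these ratios. For PAV and Chamberlin–Courant this beats the best ratios achievable on general profiles.

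## 1 Introduction

A multi-winner voting rule uses the preferences of a group to choose a committee of $k$ candidates. Prominent rules, such as those of Chamberlin and Courant (1983) and Thiele (1895), choose a committee that maximises an objective function. Finding such a committee is NP-hard, and the limits of approximation are known. For Chamberlin–Courant with approval ballots, the best polynomial-time ratio is $1-1/e$ unless P = NP (Feige 1998). For Thiele's Proportional Approval Voting (PAV), it is $0.7965\ldots$ (Dudycz et al. 2020; see also Barman, Fawzi, and Fermé 2021).

Structured preferences help. Peters (2018) gave integer programs for these rules, and for OWA-based rules with non-increasing weights, whose linear programming (LP) relaxations are exact on single-peaked profiles. Tractability has since been extended to preferences single-peaked on a circle (Peters and Lackner 2020) and to voter-interval profiles (Manurangsi and Sornat 2026; Avramidis et al. 2026). It also holds for profiles that become single-peaked after deleting a few given candidates (Sornat, Vassilevska Williams, and Xu 2022).

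A feature of Peters's programs is that they can be applied to any profile. It is therefore natural to ask what the relaxation is worth when voters have a few peaks instead of one. When choosing dates for a series of events, for example, a voter may be available during two or three separate periods. Such *$d$-peaked* preferences were studied by Yang and Guo (2014) in the context of election control. Exactness is lost at $d=2$: every ballot approving two candidates has at most two peaks, and PAV is NP-hard for such ballots (Aziz et al. 2015).

In this paper, we determine how much is lost. The *integrality gap* is the worst-case ratio between the score of an optimal committee and the value of the LP. We show that, as $k\to\infty$, the gap on $d$-peaked profiles converges to the following values.

| peaks $d$ | 1 | 2 | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Chamberlin–Courant (worst scoring vector) | 1 | 0.750 | 0.704 | 0.684 | 0.672 | 0.632 |
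| PAV | 1 | 0.875 | 0.846 | 0.832 | 0.825 | 0.797 |

Each entry is the expected utility of a voter who approves $\mathrm{Bin}(d,1/d)$ members of the committee. For $d\geqslant3$, we prove this formula for all OWA-based rules with completely monotone weights.

The ratio $1-(1-1/d)^d$ is familiar from Ageev and Sviridenko (2004), who obtained it for maximum coverage when, in our language, each voter approves at most $d$ *candidates*. We show that for large committees it survives when each voter approves $d$ *intervals*, however long. To our knowledge, only the guarantees for general profiles were previously available in this setting. Bhore, Chan, and Manurangsi (2026) recently beat $1-1/e$ for set systems of linear 2-shallow cell complexity. That condition fails for two peaks, where every pair of candidates is a possible ballot.

Our technique is to lay out the LP solution along the axis and to elect the candidates hit by a random set of points. These points must repel each other at short range without becoming too correlated at longer range. For $d\geqslant3$, we adapt the point process underlying Shearer's (1985) tight form of the Lovász Local Lemma. At the density needed for $d=2$ this process does not exist, and we construct a different one.

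## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$.

**Multi-Peaked Preferences.** Let $C$ be a set of $m$ candidates. Each voter $i\in[n]$ has a weak order over $C$. The *top-initial segment* $S_{i,r}$ is the union of her $r$ best indifference classes, or $C$ if she has fewer classes. An *axis* is a linear order of $C$. A profile is *$d$-peaked* if, on some axis, every top-initial segment is a union of at most $d$ intervals.

For $d=1$ this is single-peakedness. The definition covers rankings with at most $d$ local peaks, as in Yang and Guo (2014), and approval ballots made up of at most $d$ intervals.

**OWA-based Rules.** Fix weights $1=\alpha_1\geqslant\alpha_2\geqslant\dots\geqslant0$. Let $\varphi(j)=\alpha_1+\dots+\alpha_j$, with $\varphi(0)=0$, and interpolate $\varphi$ linearly between integers. Given a scoring vector $w_1\geqslant\dots\geqslant w_m\geqslant w_{m+1}=0$, put $w'_r=w_r-w_{r+1}$. The score of a set $W\subseteq C$ is
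$$\mathrm{sc}(W)=\sum_{i\in[n]}\sum_{r\in[m]}w'_r\,\varphi(|W\cap S_{i,r}|).$$
Equivalently, each voter counts the score of her $\ell$-th best member of $W$ with weight $\alpha_\ell$ (Skowron, Faliszewski, and Lang 2016). The function $\mathrm{sc}$ is monotone and submodular.

Chamberlin–Courant has $\boldsymbol\alpha=(1,0,0,\dots)$. PAV uses approval ballots, $\mathbf w=(1,0,\dots,0)$, and the harmonic weights $\alpha_\ell=1/\ell$, for which we write $H$ in place of $\varphi$.

The weights are *completely monotone* if $\alpha_\ell=\int q^{\ell-1}\,d\nu(q)$ for a probability measure $\nu$ on $[0,1]$. Examples include Chamberlin–Courant ($\nu$ concentrated at $0$), PAV ($\nu$ uniform), geometric weights, and the Sainte-Laguë weights $1/(2\ell-1)$.

**The Linear Program.** The relaxation of Peters's program is
$$
\begin{aligned}
\text{maximise }\ &\sum_{i\in[n]}\sum_{\ell\in[k]}\sum_{r\in[m]}\alpha_\ell\,w'_r\,x_{i,\ell,r}\\
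\text{subject to }\ &y(C)=k,\qquad \sum_{\ell\in[k]}x_{i,\ell,r}\leqslant y(S_{i,r})\quad\text{for all } i,r,
\end{aligned}
$$
where all variables lie in $[0,1]$ and $y(S)=\sum_{c\in S}y_c$. We call $y$ a *fractional committee*. For fixed $y$, the best objective value is $\sum_{i,r}w'_r\,\varphi(y(S_{i,r}))$.

Let $\mathrm{LP}$ be the optimum of this program, and let $\mathrm{OPT}$ be the best score of a committee of size $k$. The *integrality gap* $\gamma_d(\boldsymbol\alpha,k)$ is the infimum of $\mathrm{OPT}/\mathrm{LP}$ over all $d$-peaked profiles and all non-zero scoring vectors. We will compare it with
$$\rho_d(\boldsymbol\alpha)=\mathbb E\,\varphi\big(\mathrm{Bin}(d,1/d)\big).$$

**Claw-Free Graphs.** A graph is *claw-free* if no vertex has three pairwise non-adjacent neighbours. We need the following result.

**Theorem 1** (Chudnovsky and Seymour 2007). *If a finite claw-free graph has $i_j$ independent sets of size $j$, then all roots of $\sum_j i_jt^j$ are real.*

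## 3 Gaps and Roundings

The upper bound on the gap comes from short ballots.

**Proposition 2.** *For all $d$ and $\boldsymbol\alpha$, we have $\limsup_{k\to\infty}\gamma_d(\boldsymbol\alpha,k)\leqslant\rho_d(\boldsymbol\alpha)$.*

*Proof.* Take $dk$ candidates and $\mathbf w=(1,0,\dots,0)$. For each set of $d$ candidates, take one voter who approves it. The fractional committee $y_c=1/d$ has value $n$. Every committee has score $n\,\mathbb E\varphi(N)$, where $N$ is the number of its members in a uniformly random $d$-set. As $k\to\infty$, the distribution of $N$ tends to $\mathrm{Bin}(d,1/d)$. ∎

The example also works for linear orders with $d$-approval scores. Each voter ranks her $d$ candidates first, and then repeatedly ranks an axis neighbour of a candidate she has already ranked.

For the lower bound, fix an axis and a fractional committee $y$. A random set $W\subseteq C$ is a *good rounding* for $(d,\boldsymbol\alpha)$ if

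1. $\Pr[c\in W]=y_c$ for every $c$;
2. $\operatorname{Var}|W|=O(k)$, with an absolute constant;
3. $\mathbb E\,\varphi(|W\cap S|)\geqslant\rho_d(\boldsymbol\alpha)\,\varphi(y(S))$ whenever $S$ is a union of at most $d$ intervals.

**Proposition 3.** *Suppose a profile is $d$-peaked on the given axis. A good rounding of an optimal fractional committee can be turned in polynomial time into a committee of size exactly $k$ with expected score at least $(\rho_d(\boldsymbol\alpha)-O(k^{-1/2}))\,\mathrm{LP}$.*

*Proof.* Property 3 gives $\mathbb E\,\mathrm{sc}(W)\geqslant\rho_d(\boldsymbol\alpha)\,\mathrm{LP}$. If $|W|<k$, add arbitrary candidates. If $|W|>k$, repeatedly delete a member of least marginal contribution. By submodularity, the resulting committee $W'$ has $\mathrm{sc}(W')\geqslant\frac{k}{|W|}\mathrm{sc}(W)$. Since $\mathrm{sc}(W')\leqslant\mathrm{LP}$, we lose at most $\frac{|W|-k}{k}\,\mathrm{LP}$. Properties 1 and 2 give $\mathbb E(|W|-k)_+=O(\sqrt k)$. ∎

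Two obvious roundings are not good.

* *Independent rounding* ignores the axis. It misses an interval consisting of many small candidates of total weight $1$ with probability about $1/e$.
* *Systematic sampling* (Madow 1949) gives candidate $c$ a segment of length $y_c$, and elects the candidates hit by a randomly shifted copy of $\mathbb Z$. This is perfect for one peak. However, on four candidates of weight $\frac12$ it returns $\{c_1,c_3\}$ or $\{c_2,c_4\}$. A voter approving $\{c_1,c_3\}$ is then represented with probability $\frac12$, whereas we need $\frac34$.

## 4 Three or More Peaks

We would like a random set of points of intensity $1$ in which any two points are more than $\frac13$ apart, while regions more than $\frac13$ apart are independent. This is *Shearer's point process*. On the line, it exists as long as the product of intensity and distance is at most $1/e$. It can be obtained by deleting points of a Poisson process in the manner of Matérn (see Hofer-Temmel 2013; 2015).

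This process can hit a segment longer than $\frac13$ twice, and a candidate cannot fill two seats. We therefore modify it.

**The construction.** Elect each candidate with $y_c>\frac23$ independently with probability $y_c$. Give the other candidates consecutive segments $[a_c,a_c+y_c)$ of an interval $[0,L)$, in axis order. If $y_c=\frac13+\eta$ with $\eta>0$, we call the last $2\eta$ of this segment its *tail*.

The *window* of a point $s$ is $[\lambda(s),s)$, where
$$\lambda(s)=\begin{cases}a_c&\text{if $s$ lies in the tail of $c$,}\\(s-\frac13)_+&\text{if $s$ lies in no tail.}\end{cases}$$
Two points *conflict* if one lies in the window of the other. Note that $\lambda$ is non-decreasing, and that any two points of the same segment conflict.

**Proposition 4.** *There is a random finite set $X\subseteq[0,L)$ without conflicting pairs such that, for every finite union of intervals $A\subseteq[0,L)$ and every $j\geqslant1$,*
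$$\mathbb E\binom{|X\cap A|}{j}=\operatorname{vol}\{s_1<\dots<s_j\text{ in }A:\text{ no two conflict}\}.\tag{1}$$

*Proof.* We define a rate function $\beta$. Outside the tails, let $\beta(s)=3$. On a tail $[s_0,s_0+2\eta)$, let $\beta(s)=1/z(s)$, where
$$z(s)=e^{3\eta-1}-(s-s_0)\ \geqslant\ e^{3\eta-1}-2\eta\ \geqslant\ \tfrac23\ln\tfrac32\ >\ \tfrac14 .$$
Put $\pi(s)=\beta(s)\exp\big(-\int_{\lambda(s)}^s\beta\big)$. We claim that $\pi\geqslant1$.

If $s$ lies in a tail, the exponential equals $e^{-3(1/3-\eta)}z(s)/z(s_0)=z(s)$, so $\pi(s)=1$. Otherwise, the window of $s$ meets at most one tail, since it cannot contain a whole segment longer than $\frac13$. Hence
$$\int_{\lambda(s)}^s\beta\ \leqslant\ 1+\int_{1/4}^{1/3}\Big(\frac1z-3\Big)dz\ =\ \tfrac34+\ln\tfrac43\ <\ \ln3,$$
which proves the claim.

Now draw a Poisson process of rate $\beta$. Each Poisson point $s$ whose window contains no Poisson point is put into $X$ independently with probability $1/\pi(s)$.

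By the multivariate Mecke formula (Last and Penrose 2017, Theorem 4.4), the left side of (1) is an integral over $s_1<\dots<s_j$ in $A$. The integrand is $\prod_i\beta(s_i)$ times the probability that all the $s_i$ are kept when they are added to the Poisson process. If two of them conflict, this probability is $0$. If not, their windows are disjoint and contain none of the $s_i$. They are then kept independently, each with probability $1/\beta(s_i)$. ∎

We complete $W$ by electing the candidates whose segments contain a point of $X$. Each segment contains at most one point, so (1) gives $\Pr[c\in W]=y_c$.

The candidates are not elected independently. Nevertheless, the number elected from any ballot has the distribution of a sum of independent coins, and these coins cannot all have small success probabilities.

**Proposition 5.** *Let $S$ be a union of at most $d$ intervals of the axis, and let $x=y(S)$. Then $|W\cap S|$ is distributed as a sum of independent Bernoulli variables whose means $p_1,p_2,\dots$ satisfy $\sum_jp_j=x$ and*
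$$\sum_jp_j^2\geqslant2\delta x-d\delta^2\qquad\text{for all }\delta\in[0,\tfrac13].\tag{2}$$

*Proof.* A candidate with $y_c>\frac23$ contributes an independent Bernoulli variable, and $y_c^2\geqslant2\delta y_c$. So we may assume that $S$ has no such candidates. Its segments then form a union $A$ of at most $d$ intervals, of total length $x$. Let $N=|X\cap A|$ and
$$P(t)=\mathbb E(1+t)^N=\sum_j\mathbb E\tbinom Nj\,t^j .$$

Consider the conflict graph on $A\cap\frac1D\mathbb Z$. Since $\lambda$ is non-decreasing, the left neighbours of a vertex form a clique, and so do its right neighbours. Thus the graph is claw-free, and by Theorem 1 the polynomial $\sum_ji_j(t/D)^j$ has only real roots.

These polynomials have degree at most $m$. By (1), their coefficients are Riemann sums that converge to the coefficients of $P$ as $D\to\infty$. So $P$ has only real roots. As $P(0)=1$ and $P(t)>0$ for $t>-1$, we can write $P(t)=\prod_j(1+p_jt)$ with $0<p_j\leqslant1$. This gives the claimed distribution, and $\sum_jp_j=\mathbb EN=x$.

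Further, $\sum_jp_j^2=x^2-2\,\mathbb E\binom N2$. By (1), this is the area of the set of conflicting pairs in $A\times A$. A maximal interval $[a,a+\ell)$ of $A$ contributes
$$2\int_a^{a+\ell}\big(s-\max\{a,\lambda(s)\}\big)\,ds$$
to this area. Outside the tails, the integrand is $\min\{s-a,\frac13\}$. On each tail, its average is exactly $\frac13$. So the contribution is at least $2\int_0^\ell\min\{s,\delta\}\,ds\geqslant2\delta\ell-\delta^2$. Summing over the intervals gives (2). ∎

**Proposition 6.** *The set $W$ is a good rounding for every $d\geqslant3$ and every completely monotone $\boldsymbol\alpha$.*

*Proof.* Proposition 5 with $S=C$ gives $\operatorname{Var}|W|\leqslant k$. It remains to check property 3.

Let $N=|W\cap S|$ and $x=y(S)>0$. Choose $\delta=\min\{x,1\}/d$, which is at most $\frac13$ because $d\geqslant3$. Then (2) gives $\sum_jp_j^2\geqslant\delta x$.

Fix $q\in(0,1)$ and let $t=1-q$. The function $\psi(p)=-\ln(1-tp)/p$ has a power series with non-negative coefficients, so it is increasing and convex. Jensen's inequality with weights $p_j/x$ gives
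$$-\ln\mathbb E\,q^N=\sum_jp_j\psi(p_j)\geqslant x\,\psi(\delta),\qquad\text{that is,}\qquad\mathbb E\,q^N\leqslant(1-t\delta)^{x/\delta}.$$

Let $\varphi_q$ and $\rho(q)$ denote $\varphi$ and $\rho_d$ for the geometric weights $(1,q,q^2,\dots)$. Then $\varphi_q(N)=(1-q^N)/t$ and $\rho(q)=(1-b)/t$, where $b=(1-t/d)^d\geqslant q$. We claim that
$$\mathbb E\,\varphi_q(N)\geqslant\rho(q)\,\varphi_q(x).\tag{3}$$

* If $x\leqslant1$, then $1-\mathbb Eq^N\geqslant1-(1-tx/d)^d\geqslant x(1-b)$, by concavity in $x$.
* If $x\geqslant1$, then $1-\mathbb Eq^N\geqslant1-b^x$. The function $(1-b^x)/(1-b)$ is concave and agrees with $\varphi_b$ at the integers, so it is at least $\varphi_b(x)\geqslant\varphi_q(x)$.

This proves (3), which extends to $q\in\{0,1\}$ by continuity.

Finally, $\varphi=\int\varphi_q\,d\nu$ and $\rho_d(\boldsymbol\alpha)=\int\rho(q)\,d\nu$. Both $\rho(q)$ and $\varphi_q(x)$ are non-decreasing in $q$. Hence (3) and Chebyshev's integral inequality give
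$$\mathbb E\varphi(N)\geqslant\int\rho(q)\,\varphi_q(x)\,d\nu\geqslant\rho_d(\boldsymbol\alpha)\,\varphi(x).\qquad∎$$

The construction can be sampled in polynomial time.[^1] Combining Propositions 2, 3 and 6, we obtain our first result.

**Theorem 7.** *Let $d\geqslant3$ and let $\boldsymbol\alpha$ be completely monotone. Then $\lim_{k\to\infty}\gamma_d(\boldsymbol\alpha,k)=\rho_d(\boldsymbol\alpha)$. Given a $d$-peaked profile and its axis, a committee of size $k$ with expected score at least $(\rho_d(\boldsymbol\alpha)-O(k^{-1/2}))\,\mathrm{LP}$ can be found in randomised polynomial time.*

The set $W$ depends only on $y$ and the axis. A single lottery therefore works for all $d\geqslant3$, all completely monotone weights, and all voters at once.

[^1]: In algorithmic statements, the weights are rational and efficiently computable. We describe sampling in terms of real numbers. Working with polynomially many bits adds an error that is absorbed by the term $O(k^{-1/2})$.

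## 5 Two Peaks

For $d=2$, the argument above would need $\delta=\frac12$. This exceeds $1/e$, so Shearer's process is unavailable. We instead allow positive correlations at some distances, and arrange that they are cancelled by negative correlations nearby.

It is convenient to double all lengths. We thus look for a process of intensity $\frac12$ whose points are more than $1$ apart.

**The process.** Let $U$ be uniform on $[0,2)$, and let $(B_j)_{j\in\mathbb Z}$ be independent fair bits. The set $X$ has one point in each *block* $[U+2j,U+2j+2)$, namely
$$X_j=U+2j+B_j+\zeta_j,\qquad\zeta_j\in(0,1).$$
Let $\mu(z)=(3z^2-1)/2$. Given the bits, the offsets $\zeta_j$ are drawn as follows, independently for each $j$ and independently of $U$.

| $(B_j,B_{j+1})$ | what is drawn | density |
|---|---|---|
| $(1,0)$ | $(\zeta_j,\zeta_{j+1})$ | $3(1+\zeta_j-\zeta_{j+1})$ on $\zeta_j<\zeta_{j+1}$ |
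| $(1,1)$ | $\zeta_j$ | $1+\mu(\zeta_j)$ |
| $(0,0)$ | $\zeta_{j+1}$ | $1+\mu(1-\zeta_{j+1})$ |
| $(0,1)$ | nothing | |

Every offset is drawn exactly once. The first row ensures that consecutive points are more than $1$ apart. In that row, $\zeta_j$ and $1-\zeta_{j+1}$ each have density $1-\mu$, and the next two rows cancel this bias. Hence, given $U$, each $X_j$ is uniform in its block.

Let $f_\ell$ be the density of $X_\ell-X_0$, and let $g=2\sum_{\ell\geqslant1}f_\ell$ and $h=g-1$. For a set $A$ of length $2x$, the count $N=|X\cap A|$ has mean $x$. Averaging over $U$ gives
$$\mathbb E\binom N2=\frac14\iint_{s<s'\text{ in }A}g(s'-s),\qquad\operatorname{Var}N=x+\frac12\iint_{s<s'\text{ in }A}h(s'-s).\tag{4}$$

To describe $g$, let $u(s)=s(1-s)(2-s)/2$ on $[0,1]$ and $u=0$ elsewhere, so that $u'(s)=\mu(1-s)$ on $(0,1)$. Let $T=u*u$ be its convolution with itself. Since $u\leqslant0.193$ and $\int u=\frac18$, we have $0\leqslant T\leqslant\frac1{40}$.

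**Proposition 8.** *We have $h=-1$ on $(0,1)$ and $h=0$ on $(4,\infty)$. For $s\in(0,1)$,*
$$h(1+s)=\tfrac12-s+\tfrac12s^3,\qquad h(2+s)=-u(s)-\tfrac12T''(s),\qquad h(3+s)=-\tfrac12T''(1+s).$$
*Moreover, $\frac34\leqslant g\leqslant\frac32$ on $(1,\infty)$, and $\int_0^\infty h_+\leqslant\frac12$.*

*Proof.* Independent uniform offsets would give $g(r)=\min\{r/2,1\}$. We compute the changes relative to this.

For $\ell=1$, each bit pattern has probability $\frac14$.

* The pattern $(0,1)$ changes nothing.
* For $(1,0)$, we have $X_1-X_0=1+v$, where $v$ has density $3(1-v)^2$ on $[0,1]$ in place of $1-|v|$ on $[-1,1]$.
* For each of $(1,1)$ and $(0,0)$, the density of $X_1-X_0$ changes by $\int_{1-s}^1\mu=u(s)$ at $1+s$, and by $-u(s)$ at $2+s$.

For $\ell=2$, condition on $B_0$ and $B_2$. The offsets $\zeta_0,\zeta_2$ are independent and uniform unless $B_0=1$ and $B_2=0$. In that case, averaging over $B_1$ shows that $(1-\zeta_0,\zeta_2)$ has density $1-u'(v)u'(v')$ at $(v,v')$. Since $X_2-X_0=2+(1-\zeta_0)+\zeta_2$ and $u'*u'=T''$, the density $f_2(r)$ changes by $-\frac14T''(r-2)$.

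For $\ell\geqslant3$ nothing changes. Adding up gives the formulas.

For the bounds, first note that $-0.05\leqslant h(1+s)\leqslant(1-s)/2$. By Cauchy–Schwarz, $|T''|\leqslant\int_0^1\mu^2=\frac15$. For $s\in[0,1]$,
$$T''(s)=s-3s^2+\tfrac52s^3-\tfrac34s^4+\tfrac3{40}s^5\leqslant s(1-s)^3<0.106 .$$
So $-0.246\leqslant h\leqslant0.1$ on $(2,4)$. The claimed bounds follow. ∎

The next step shows that disjoint unit intervals are never positively correlated. Define $\Phi(r)=\int_r^\infty(s-r)h(s)\,ds$, so that $\Phi''=h$. Integrating Proposition 8 gives $\Phi(r)=\Psi(r)-\frac12T(r-2)$, where $\Psi=0$ on $[3,\infty)$ and, for $z\in[0,1]$,
$$
\begin{aligned}
\Psi(1-z)&=-\tfrac16-\tfrac12z^2,\\
\Psi(2-z)&=-\tfrac7{120}-\tfrac18z-\tfrac1{12}z^3+\tfrac18z^4-\tfrac1{40}z^5,\\
\Psi(3-z)&=-\tfrac1{12}z^3+\tfrac1{40}z^5 .
\end{aligned}
$$
Each of these polynomials is non-increasing in $z$. Hence $\Psi$ is non-decreasing and non-positive.

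**Proposition 9.** *For all $t\geqslant1$, the quantity $\Gamma(t)=\int(1-|r-t|)_+\,h(r)\,dr$ is non-positive.*

*Proof.* We have $\Gamma(t)=\Phi(t-1)-2\Phi(t)+\Phi(t+1)$. Let $z\in[0,1]$. Dropping the non-positive terms that involve $T$, we get
$$
\begin{aligned}
\Gamma(2-z)&\leqslant-\tfrac1{20}+\tfrac14z-\tfrac12z^2+\tfrac1{12}z^3-\tfrac14z^4+\tfrac3{40}z^5\leqslant-\tfrac1{20}+\tfrac14z-\tfrac5{12}z^2<0,\\
\Gamma(3-z)&\leqslant-\tfrac7{120}-\tfrac18z+\tfrac1{12}z^3+\tfrac18z^4-\tfrac3{40}z^5+T(1-z)\leqslant-\tfrac7{120}+\tfrac1{120}z+\tfrac1{40}<0,\\
\Gamma(4-z)&\leqslant\Psi(3-z)+T(2-z).
\end{aligned}
$$
The last line is non-positive because $u(1-v)=(v-v^3)/2\leqslant v$, and so
$$T(2-z)=\int_0^zu(1-v)\,u(1-z+v)\,dv\leqslant\int_0^z\frac{v-v^3}2\,(z-v)\,dv=-\Psi(3-z).$$
For $t\geqslant4$, we have $\Gamma(t)=-\frac12T(t-3)\leqslant0$. ∎

We can now pass to intervals of arbitrary lengths.

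**Proposition 10.** *Let $A$ be a union of at most two intervals, of total length $2x$, and let $N=|X\cap A|$.*

*(a) If $x\leqslant1$, then $\mathbb E\binom N2\leqslant x/4$.*

*(b) If $x\geqslant1$, then $\operatorname{Var}N\leqslant\min\{x/2,\,3/4\}$.*

*Proof.* Let the intervals have lengths $a\leqslant b$, and let $\tau\geqslant0$ be the distance between them.

(a) Suppose first that $x=1$, so that $a=1-\varepsilon$ and $b=1+\varepsilon$. The pairs with one point in each interval have distance $r$ with density $(1-|r-1-\tau|)_+-(\varepsilon-|r-1-\tau|)_+$. Adding the pairs within the longer interval, (4) becomes
$$4\,\mathbb E\binom N2=1+\Gamma(1+\tau)-\int_0^\infty K(s)\,g(1+s)\,ds,$$
where $K(s)=(\varepsilon-|s-\tau|)_+-(\varepsilon-s)_+$.

If $\tau\geqslant\varepsilon$, then $\int_0^\infty K=\varepsilon^2/2$, and the negative part of $K$ has area at most $\varepsilon^2/2$. If $\tau<\varepsilon$, then $\int_0^\infty K=\tau(\varepsilon-\tau/2)\geqslant\tau^2/2$, and the negative part has area $\tau^2/4$.

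In both cases, the positive part has at least twice the area of the negative part. Since $\frac34\leqslant g\leqslant\frac32$, the integral of $K(s)g(1+s)$ is non-negative. Proposition 9 now gives $\mathbb E\binom N2\leqslant\frac14$.

If $\frac23\leqslant x<1$, extend $A$ to the right until it has length $2$. When the current length is $\ell$, a part of length at least $\ell-1$ lies more than $1$ away from the moving endpoint. So the extension increases $\mathbb E\binom N2$ by at least
$$\tfrac3{16}\int_{2x}^2(\ell-1)\,d\ell=\tfrac38x(1-x)\geqslant\tfrac14(1-x).$$
The value before the extension was therefore at most $x/4$.

If $x\leqslant\frac23$, the pairs $s<s'$ at distance more than $1$ have area at most $ab+\frac12(b-1)_+^2\leqslant x^2$. Hence $\mathbb E\binom N2\leqslant\frac38x^2\leqslant x/4$.

(b) Start from a subset of length $2$ made up of the inner ends of the two intervals. Choose it so that each interval is either taken completely or contributes length at least $1$. By (a), its count has variance at most $\frac12$.

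Now grow this subset outwards until it equals $A$. The current set always lies on one side of the moving endpoint, and contains the unit interval next to that endpoint. By (4), the variance grows at rate at most $\frac12+\frac12(-1+\int h_+)\leqslant\frac14$ per unit length. Thus $\operatorname{Var}N\leqslant x/2$.

For the other bound, we evaluate (4) using $\Phi(0)=-\frac23$ and $\Phi'(0)=1$:
$$\operatorname{Var}N=\tfrac23+\tfrac12\big[\Phi(a)-\Phi(\tau+a)+\Phi(b)-\Phi(\tau+b)+\Phi(\tau)+\Phi(\tau+a+b)\big].$$
The contribution of $\Psi$ to the bracket is non-positive, and that of $T$ is at most $\frac1{40}$. So $\operatorname{Var}N<\frac34$. ∎

**The rounding.** Elect each candidate with $y_c>\frac34$ independently with probability $y_c$. Give the other candidates consecutive segments of length $2y_c$, in axis order. Let $N_c$ be the number of points of $X$ in the segment of $c$, and elect $c$ if $N_c\geqslant1$.

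We always have $N_c\leqslant2$, and equality is possible if $y_c>\frac12$. To make up for the wasted point, let $p_c=\Pr[N_c=2\mid U]$, so that $\Pr[N_c=0\mid U]=1-y_c+p_c$. If $N_c=0$, we elect $c$ anyway with probability $p_c/(1-y_c+p_c)$, using an independent coin.

The resulting set $W$ satisfies $\Pr[c\in W\mid U]=y_c$. By (4) and $g\leqslant\frac32$,
$$\mathbb E\,p_c\leqslant\tfrac3{16}(2y_c-1)_+^2\leqslant y_c/16.\tag{5}$$

**Proposition 11.** *For $d=2$, the set $W$ is a good rounding for the Chamberlin–Courant weights and for the harmonic weights.*

*Proof.* Given $U$, the size of $W$ has mean $k$, and candidates whose segments are more than $10$ apart are elected independently. Any stretch of bounded length meets the segments of only boundedly many elected candidates. Summing covariances gives $\operatorname{Var}|W|=O(\sum_cy_c)=O(k)$.

For property 3, first suppose that $S$ has no candidate with $y_c>\frac34$. Let $x=y(S)$ and $N=\sum_{c\in S}N_c$. Proposition 10 applies to $N$.

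*Chamberlin–Courant.* If $x\leqslant1$, then $\Pr[N\geqslant1]\geqslant x-\mathbb E\binom N2\geqslant\frac34x$. If $x>1$, apply this to two subintervals of total length $2$.

*Harmonic weights: the cost of wasted points.* Let $\Lambda=\mathbb EH(N)-\mathbb EH(|W\cap S|)$. Condition on $U$, and replace the summands $N_c$ by the indicators of $c\in W$, one at a time.

When we reach $c$, let $R$ be the current sum of the other summands. It has mean $x-y_c$, so $\mathbb E[R\mid N_c=0]\leqslant(x-y_c)/(1-y_c)$. With probability $p_c$, the replacement loses $1/(R+2)\leqslant\frac12$. With probability $p_c$, it gains $1/(R+1)$. By Jensen's inequality, the expected loss is at most
$$p_c\Big(\frac12-\frac{1-y_c}{1+x-2y_c}\Big)=\frac{p_c\,(x-1)}{2(1+x-2y_c)}.$$
Thus $\Lambda\leqslant0$ for $x\leqslant1$. For $x\geqslant1$, (5) gives $\Lambda\leqslant\frac{x(x-1)}{16(2x-1)}$.

For large $x$ we need another estimate. The segments of $S$ cover at least $x-4$ whole blocks, so $N\geqslant x-4$. If $D$ of these segments are hit twice, then $|W\cap S|\geqslant N-D\geqslant N/2$. The loss is therefore at most $D/(N/2+1)$. Since $\mathbb ED\leqslant x/16$, this gives $\Lambda\leqslant\frac3{16}$ for $x\geqslant6$. Together, the two estimates show that
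$$\Lambda\leqslant\min\Big\{\frac{x-1}{16},\ \frac x{32},\ \frac3{16}\Big\}\qquad\text{for all }x\geqslant1.\tag{6}$$

*Harmonic weights: paying the cost.* We show that $\sigma=\mathbb EH(N)-\frac78H(x)$ is at least $\Lambda$.

The sequence $H(j)/j=-\int_0^1q^{j-1}\ln(1-q)\,dq$ is decreasing and convex. Let
$$\kappa_j=\frac{H(j)}j-\frac{H(j+1)}{j+1},\qquad Q_j(z)=z\Big(\frac{H(j)}j-\kappa_j(z-j)\Big).$$
The $\kappa_j$ decrease, starting with $\frac14,\frac5{36},\frac{13}{144}$. By convexity, $H\geqslant Q_j$ at all non-negative integers, and so
$$\mathbb EH(N)\geqslant Q_j(x)-\kappa_j\operatorname{Var}N .$$
Also, $Q_j(x)=H(x)+\kappa_j(x-j)(j+1-x)$ for $x\in[j,j+1]$.

For $x\leqslant1$, Proposition 10(a) gives $\mathbb EH(N)\geqslant\mathbb EQ_1(N)=x-\frac12\mathbb E\binom N2\geqslant\frac78x$, so $\sigma\geqslant0$. For $x\geqslant1$, Proposition 10(b) gives the following bounds.

| range of $x$ | $j$ | lower bound on $\sigma$ | which is at least |
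|---|---|---|---|
| $[1,\frac32]$ | $1$ | $\frac{x+1}{16}+\frac{(x-1)(2-x)}4-\frac x8$ | $\frac{x-1}{16}$ |
| $[\frac32,2]$ | $2$ | $\frac{x+1}{16}+\frac{(2-x)(5x-9)}{36}-\frac5{48}$ | $\frac{x-1}{16}$ |
| $[2,3]$ | $2$ | $\frac{H(x)}8-\frac5{48}=\frac x{24}$ | $\frac x{32}$ |
| $[3,4]$ | $3$ | $\frac{H(3)}8-\frac{13}{192}=\frac{31}{192}$ | $\frac x{32}$ |
| $[4,\infty)$ | $\lfloor x\rfloor$ | $\frac{H(4)}8-\frac{13}{192}=\frac{37}{192}$ | $\frac3{16}$ |

By (6), we have $\sigma\geqslant\Lambda$ in every case, as required.

*Adding the remaining candidates.* Suppose property 3 holds for a set whose count $M$ has mean $x$. We show that it still holds after adding an independently elected candidate of weight $y>\frac34$.

For Chamberlin–Courant, the gain is $y\Pr[M=0]\geqslant\frac34(1-x)_+$, which suffices.

For harmonic weights, write $x=j+f$ with $j$ an integer and $f\in[0,1]$. By convexity,
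$$y\,\mathbb E\frac1{M+1}\geqslant y\Big(\frac{1-f}{j+1}+\frac f{j+2}\Big).$$
We compare this bound on the gain, which is linear in $f$, with $H(x+y)-H(x)$, which is piecewise linear with one breakpoint at $f=1-y$. The two agree at $f=0$ and $f=1$. At the breakpoint, their ratio is $1-\frac{1-y}{j+2}\geqslant\frac78$. So the gain is always at least $\frac78(H(x+y)-H(x))$. ∎

Only $O(k)$ blocks are relevant, and each $p_c$ is an integral of a piecewise polynomial density. So this rounding can also be sampled efficiently, and Propositions 2, 3 and 11 give our second result.

**Theorem 12.** *As $k\to\infty$, the integrality gap on 2-peaked profiles tends to $3/4$ for the Chamberlin–Courant weights, and to $7/8$ for the harmonic weights and in particular for PAV. Given the axis, these fractions of $\mathrm{LP}$ can be achieved in expectation, up to $O(k^{-1/2})$, in randomised polynomial time.*

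## 6 Some Extensions

**Approximation for every committee size.** For fixed $\varepsilon>0$, committees of size $O(1/\varepsilon^2)$ can be optimised by exhaustive search. Given the axis, we therefore obtain randomised $(\rho_d(\boldsymbol\alpha)-\varepsilon)$-approximations for all $k$, for the rules of Theorems 7 and 12. Proposition 2 limits only guarantees measured against this LP, and stronger relaxations may do better.

**Piercing $d$-intervals.** Suppose we wish to choose $k$ points on a line that pierce as many as possible of a given family of sets, each a union of $d$ intervals. This is Chamberlin–Courant with $d$-peaked approval ballots. So the problem has a randomised $(1-(1-1/d)^d-\varepsilon)$-approximation for every $d$.

**Unknown axis.** The LP does not refer to the axis. Its value therefore estimates the optimal score within our bounds even if no axis is known. This is useful because recognising $d$-peaked approval profiles is NP-complete for each $d\geqslant2$ (Goldberg et al. 1995). Our roundings do need the axis, and we do not know whether the same ratios can be achieved without it.

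**Other weights.** Some assumption on $\boldsymbol\alpha$ is necessary. For the weights $(1,1,0,\dots)$ we have $\rho_3=\frac{26}{27}$. But if there are $3k/2$ candidates and every triple is approved by one voter, then $\mathrm{OPT}/\mathrm{LP}$ tends to $\frac{23}{27}$. For two peaks and completely monotone weights not covered by Theorem 12, our results only place the gap for large $k$ between $\rho_3(\boldsymbol\alpha)-o(1)$ and $\rho_2(\boldsymbol\alpha)+o(1)$.

## 7 Conclusions

We determined how the accuracy of the LP for PAV and Chamberlin–Courant declines as voters acquire more peaks. For large committees, $d$ arbitrary intervals per voter cause exactly the same integrality gap as $d$ single candidates. It remains open whether the term $O(k^{-1/2})$ can be removed, so that the lower bounds hold exactly for every committee size. It would also be interesting to find the gaps for the weights of the $t$-Borda rules, and the true approximation threshold for two peaks.
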